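# A primal–dual SQP method: under an error bound, every second-order constraint qualification suffices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The constraint qualifications under which optimization methods are known to reach second-order KKT points are stronger than those under which local minimizers are such points. We remove this gap at points where the constraints admit a local error bound. A primal–dual sequential quadratic programming (SQP) method is supplemented by a curvature test that solves polynomially many convex subproblems. The analysis assumes locally Lipschitz second derivatives, bounded iterates and a terminating inner descent method. It involves the *defect* $\gamma$, the worst violation of the weak second-order condition at a given point among objectives that have a given gradient and a local minimizer there. Every feasible limit point with an error bound is a KKT point, and it violates the weak second-order condition by at most $3\gamma(1+n\ln(L/\gamma))$. Here $n$ is the number of variables and $L$ bounds certain Hessians of the Lagrangian. In particular, the condition holds exactly under any second-order constraint qualification, however much the rank of the active constraint gradients varies. The proof rests on a deterministic rounding procedure for semidefinite relaxations. In an oracle model, the loss of this procedure is optimal among deterministic procedures of comparable cost, up to a logarithmic factor.

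*Keywords:* nonlinear programming; SQP methods; augmented Lagrangian; second-order optimality; constraint qualifications; negative curvature; semidefinite programming.

## 1. Introduction

We study the problem

$$
\underset{x\in\mathbb R^n}{\text{minimize}}\ f(x)\quad\text{subject to}\quad c(x)=0,\quad x\ge 0, \tag{NP}
$$

where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ have locally Lipschitz second derivatives. We write $g$ for the gradient of $f$, $J$ for the Jacobian of $c$, and $H(x,y)=\nabla^2f(x)-\sum_i y_i\nabla^2c_i(x)$.

Methods that use negative curvature aim at a *second-order KKT point*, at which $H$ is positive semidefinite, for some multiplier, on the null space of the active constraint gradients. A local minimizer need not be such a point, even under the Mangasarian–Fromovitz constraint qualification (MFCQ); see Arutyunov (1991) and Anitescu (2000). Two questions have therefore been studied separately.

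The first is when local minimizers are second-order KKT points. Under the MFCQ, it suffices that the multipliers form a line segment (Baccari & Trad, 2004). It also suffices that the rank of the active gradients increases by at most one nearby, as conjectured by Andreani *et al.* (2007) and proved by Mascarenhas (2019).

The second is when the limit points of an algorithm are second-order KKT points. Gill *et al.* (2017) prove this for their stabilized SQP method under the MFCQ and a constant rank condition, which they identify as the weakest combination then used in a convergence analysis. Andreani *et al.* (2017) introduce a weaker condition, CCP2, adapted to sequences of approximate second-order points. Andreani *et al.* (2024) find the weakest condition for one augmented Lagrangian method, and the preprint arXiv:2612.11373 gives a directional rank condition for a method of that type.

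The two questions have different answers, a discrepancy discussed by Behling *et al.* (2018). Example 3.9 shows that points passing the usual second-order stopping test can converge to a saddle point, even when the MFCQ holds and the rank increases by only one.

The obstacle is computational. When the multiplier is not unique, a direction is useful only if its curvature is negative for all multipliers at once. Finding the best such direction is NP-hard. Exhaustive search would close the gap, so the question is whether polynomial work can do so. We show that it can, given an error bound, and without knowing which constraint qualification holds.

The main results are as follows.

1. If a semidefinite relaxation of a problem on the unit sphere has gap at most $\gamma$ for every quadratic objective, and its objective has Lipschitz constant $L$, then it can be rounded with loss essentially $3\gamma(1+n\ln(L/\gamma))$. The procedure is deterministic and does not use $\gamma$ (Theorem 2.2).
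2. The resulting curvature test escapes from any KKT point with an error bound at which the second-order condition is violated by more than this amount. The number of convex subproblems is polynomial in $n$ and in the logarithms of the problem constants and the excess violation (Theorem 3.6).
3. Under Assumptions 3.1–3.3, a feasible limit point with an error bound is a second-order KKT point whenever any second-order constraint qualification holds there (Theorem 3.7 and Corollary 3.8).
4. For deterministic procedures of comparable cost that access the multipliers only through a convex optimization oracle, the rounding loss is optimal up to a logarithmic factor (Theorem 4.1).

Relaxations that are exact for every objective are studied by Argue *et al.* (2023), and Sturm & Zhang (2003) give rank-one decompositions in special cases. The aim of rounding to within an unknown worst-case gap appears in other settings in Raghavendra & Steurer (2009) and Bansal (2010). The procedure given here is different from theirs.

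The rest of this section defines the defect and relates it to a semidefinite relaxation. Section 2 states the method and Section 3 proves its convergence. Section 4 contains the lower bound, and Section 5 gives conclusions.

### 1.1 Notation

The symbol $\|\cdot\|$ denotes the two-norm or the spectral norm, and $\langle G,X\rangle=\operatorname{tr}(GX)$. For a subspace $E\ne\{0\}$ of $\mathbb R^n$, $\Delta(E)$ is the set of positive semidefinite matrices with unit trace and range in $E$. A *leading eigenvector* of $X$ is a unit eigenvector for $\lambda_{\max}(X)$. The vector $Q_x(X)\in\mathbb R^m$ has components $\langle\nabla^2c_i(x),X\rangle$. The vector of ones is $e$, the feasible set is $\Omega$, and

$$
r(x,y)=\big\|\big(c(x),\ \min(x,\ g(x)-J(x)^Ty)\big)\big\|.
$$

### 1.2 Background

Fix $\bar x\in\Omega$. In this subsection, $g$, $J$, $Q$ and $H(y)$ are evaluated at $\bar x$. Let

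$$
\mathcal A=\{i:\bar x_i=0\},\qquad K=\{p:Jp=0,\ p_{\mathcal A}=0\},\qquad \mathcal Y=\{y:r(\bar x,y)=0\}.
$$

The point $\bar x$ is a *KKT point* if $\mathcal Y\neq\emptyset$. In that case $g$ is orthogonal to $K$.

**Definition 1.1 (Second-order KKT point).** The *least curvature* at a KKT point $\bar x$ is

$$
\lambda(\bar x)=\sup_{y\in\mathcal Y}\ \min\{p^TH(y)p: p\in K,\ \|p\|=1\},
$$

with $\lambda(\bar x)=+\infty$ if $K=\{0\}$. The point is a *second-order KKT point* if $H(y)$ is positive semidefinite on $K$ for some $y\in\mathcal Y$.

**Definition 1.2 (Error bound).** The *error bound* holds at $\bar x$ if there are $\kappa,\rho>0$ such that $\operatorname{dist}(x,\Omega)\le\kappa\|c(x)\|$ for all $x\ge0$ with $\|x-\bar x\|\le\rho$.

The error bound follows from the MFCQ, and also from the constant rank constraint qualification and several of its relaxations (see Andreani *et al.*, 2012).

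A subscript $h$ will indicate that $f$ has been replaced by another objective $h$.

**Definition 1.3 (Defect).** The *defect* at a KKT point $\bar x$ is the least $\gamma\in[0,\infty]$ such that $\lambda_h(\bar x)\ge-\gamma$ for every $C^2$ function $h$ that satisfies $\nabla h(\bar x)=g$ and has a local minimizer on $\Omega$ at $\bar x$.

A *second-order constraint qualification* is any condition on the constraints, possibly involving $g$, which guarantees that $\bar x$ is a second-order KKT point for all such $h$. Every such qualification implies $\gamma=0$.

Call $y\in\mathcal Y$ *basic* if there is a nonsingular square submatrix $J_{RB}$, possibly empty, such that $J_{RB}^Ty_R=g_B$ and $y$ vanishes outside $R$. The set $\mathcal Y_0$ of basic multipliers is finite. Every minimal face of $\mathcal Y$ contains one, so a linear function that is bounded above on $\mathcal Y$ attains its maximum on $\mathcal Y_0$. Put

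$$
L=2\max_{y\in\mathcal Y_0}\|H(y)\|,
$$

and for $X\in\Delta(K)$ define

$$
\bar\Phi(X)=\langle\nabla^2f(\bar x),X\rangle+\min\{g^Ts:\ Js+Q(X)=0,\ s_{\mathcal A}\ge0\}. \tag{1.1}
$$

The next lemma is a matrix form of the classical second-order conditions with direction-dependent multipliers (see Bonnans & Shapiro, 2000).

**Lemma 1.4.** *Let $\bar x$ be a KKT point at which the error bound holds, and let $K\ne\{0\}$.*

1. *The linear program in (1.1) has a solution, and $\bar\Phi(X)=\max_{y\in\mathcal Y_0}\langle H(y),X\rangle$. Moreover, $\lambda(\bar x)=\min_{\Delta(K)}\bar\Phi$, and the supremum in Definition 1.1 is attained.*
2. *If $p$ is a leading eigenvector of $X\in\Delta(K)$, then $\bar\Phi(pp^T)\le\bar\Phi(X)+L(1-\lambda_{\max}(X))$.*
3. *If $h$ is as in Definition 1.3, then $\bar\Phi_h(pp^T)\ge0$ for every unit $p\in K$. Consequently $\gamma\le L$.*
4. *For every symmetric matrix $G$,*

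$$
\min_{p\in K,\ \|p\|=1}\big\{\bar\Phi(pp^T)+p^TGp\big\}\le\min_{X\in\Delta(K)}\big\{\bar\Phi(X)+\langle G,X\rangle\big\}+\gamma .
$$

*Proof.* For $p\in K$ and small $t>0$, the point $\bar x+tp$ is non-negative and has constraint violation $O(t^2)$. The error bound gives feasible points $\bar x+tp+\frac12t^2s_t$ with $s_t$ bounded. Any limit point $s$ of $s_t$ as $t\to0$ satisfies $Js+Q(pp^T)=0$ and $s_{\mathcal A}\ge0$. Taking convex combinations shows that the linear program is feasible for every $X\in\Delta(K)$.

Its dual is the maximization of $-y^TQ(X)$ over $\mathcal Y$. Hence $\bar\Phi(X)$ is the maximum of $\langle H(y),X\rangle$ over $\mathcal Y$, and also over $\mathcal Y_0$. The minimax theorem gives

$$
\lambda(\bar x)\le\min_{\Delta(K)}\bar\Phi=\max_{y\in\operatorname{conv}\mathcal Y_0}\ \min_{X\in\Delta(K)}\langle H(y),X\rangle\le\lambda(\bar x),
$$

which proves part (1).

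For part (2), write $pp^T-X=(1-\lambda_{\max}(X))(pp^T-X')$ with $X'\in\Delta(K)$, and note that $\langle H(y),pp^T-X'\rangle\le L$ for $y\in\mathcal Y_0$.

For part (3), let $s$ solve the linear program for $X=pp^T$. For small $t$, the point $\bar x+tp+\frac12t^2s$ is non-negative and has violation $o(t^2)$, so it lies within $o(t^2)$ of $\Omega$. Local minimality gives $g^Ts+p^T\nabla^2h(\bar x)p\ge0$, that is, $\bar\Phi_h(pp^T)\ge0$. For $y,y'\in\mathcal Y_0$ we have $\|H_h(y)-H_h(y')\|=\|H(y)-H(y')\|\le L$. Thus $p^TH_h(y)p\ge-L$ for every $y\in\mathcal Y_0$, and $\gamma\le L$.

For part (4), let $\nu$ be the left-hand side and fix $\eta>0$. Define

$$
B=G+(\eta-\nu)I+\sigma\Big(J^TJ+\sum_{i\in\mathcal A}e_ie_i^T\Big),\qquad h(\bar x+d)=g^Td+\tfrac12d^T\big(\nabla^2f(\bar x)+B\big)d .
$$

The function $d\mapsto\max_{y\in\mathcal Y_0}d^T(H(y)+B)d$ is at least $\eta$ on the unit sphere of $K$. The matrix multiplying $\sigma$ is positive semidefinite with null space $K$. By compactness, the function is positive on the unit sphere of $\mathbb R^n$ when $\sigma$ is large.

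For feasible $x=\bar x+d$, $y\in\mathcal Y_0$ and $z=g-J^Ty$,

$$
h(x)\ge h(x)-y^Tc(x)-z^Tx=\tfrac12d^T(H(y)+B)d+o(\|d\|^2).
$$

Maximizing over $y$ shows that $\bar x$ is a local minimizer of $h$ on $\Omega$. Part (1), applied to $h$, now yields

$$
-\gamma\le\lambda_h(\bar x)=\min_{X\in\Delta(K)}\{\bar\Phi(X)+\langle G,X\rangle\}+\eta-\nu .
$$

Letting $\eta\to0$ completes the proof. □

By part (1), the condition $\gamma=0$ is itself a second-order constraint qualification at points with an error bound. It is therefore the weakest one at such points. Our results are stated in terms of

$$
\beta(\bar x)=3\gamma\big(1+n\ln(L/\gamma)\big),\qquad\text{with }\beta(\bar x)=0\text{ if }\gamma=0. \tag{1.2}
$$

Minimizing $\bar\Phi$ over rank-one matrices is NP-hard in general. To see this, take the objective $e^T(u+v)+(a^Tb)^2$ and the constraints $u_j-v_j=b_j^2-b_1^2$, $u,v\ge0$, with the bounds on $b$ shifted so that they are inactive. At the origin,

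$$
\bar\Phi(pp^T)=2(a^Tp)^2+2\sum_j|p_j^2-p_1^2| .
$$

This vanishes at a unit vector exactly when the numbers $a_j$ can be split into two sets of equal sum.

## 2. A second-order primal–dual SQP algorithm

The merit function is the primal–dual augmented Lagrangian used by Gill *et al.* (2017),

$$
M(x,y)=f(x)-c(x)^Ty^E+\frac1{2\mu}\|c(x)\|^2+\frac1{2\mu}\|c(x)+\mu(y-y^E)\|^2 .
$$

With $\pi(x)=y^E-c(x)/\mu$, its partial gradients are

$$
\nabla_xM=g(x)-J(x)^T(2\pi(x)-y),\qquad \nabla_yM=\mu(y-\pi(x)). \tag{2.1}
$$

For fixed $y^E$ and $\mu$, an inner method reduces $M$ until it is nearly stationary. A curvature test then looks for a direction that is good for all multipliers. The parameters are updated only when this test fails.

### 2.1 The curvature model

Let $x\ge0$ and let $\epsilon\le\frac12$ be a power of two. Put $\widehat{\mathcal A}=\{i:x_i\le\epsilon\}$, and let $\widehat J$ consist of the columns of $J(x)$ outside $\widehat{\mathcal A}$. Let $\widehat K$ be the span of the eigenvectors of $\widehat J^T\widehat J$ with eigenvalues at most $\epsilon^2$, extended by zeros on $\widehat{\mathcal A}$. For $X\in\Delta(\widehat K)$ define

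$$
\begin{aligned}
\psi(X,s)&=\langle\nabla^2f(x),X\rangle+g(x)^Ts+\tfrac1\epsilon\|J(x)s+Q_x(X)\|,\\
\Phi(X)&=\min_{s\in S}\psi(X,s),\qquad S=\{s:\|s\|\le1/\epsilon,\ s_{\widehat{\mathcal A}}\ge0\}.
\end{aligned} \tag{2.2}
$$

The function $\Phi$ is convex and continuous. Minimizing $\Phi$ plus a linear function over $\Delta(\widehat K)$ is a semidefinite program in $(X,s)$.

### 2.2 Computing a direction of negative curvature

In this subsection, $\Phi$ is any continuous convex function on $\Delta(E)$. The idea is to pull $X$ towards a rank-one matrix $bb^T$ with a slowly increasing weight. After each increase, a small change in $b$ compensates for the larger weight.

Let $\theta=1+1/(2n)$, and for unit vectors let $D(b,p)=1-(b^Tp)^2$. Given a unit $b\in E$, choose an orthonormal basis $\{u_j\}$ of $E\cap b^\perp$. Let $\mathcal N(b)$ consist of $b$, the vectors $u_j$, and the vectors

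$$
(b\pm tu_j)/\sqrt{1+t^2},\qquad t\in\{1,\tfrac12,\tfrac14,\dots,\epsilon\}.
$$

**Algorithm 1** (Rounding)

1. Set $T=\lceil2\ln(1/\epsilon)/\ln\theta\rceil$. Let $\mathcal B_0$ consist of one unit vector of $E$.
2. For $i=0,\dots,T$:
   - Set $w_i=\epsilon\theta^i$.
   - For each $b\in\mathcal B_i$, minimize $\Phi(X)+w_i(1-b^TXb)$ over $\Delta(E)$ to accuracy $\epsilon$.
   - Let $(b_i,X_i)$ be a pair with the least computed value $V_i$.
   - Let $p_i$ be a leading eigenvector of $X_i$, and set $\mathcal B_{i+1}=\mathcal N(b_i)$.
3. Return $p_0,\dots,p_T$.

The accuracy requirement is used only through the inequalities

$$
\Phi(X_i)+w_i(1-b_i^TX_ib_i)\le V_i\le\min_{b\in\mathcal B_i,\ X\in\Delta(E)}\{\Phi(X)+w_i(1-b^TXb)\}+\epsilon. \tag{2.3}
$$

**Lemma 2.1.** *For all unit vectors $b,p\in E$, some $b'\in\mathcal N(b)$ satisfies $D(b',p)\le D(b,p)/\theta+\epsilon^2/2$.*

*Proof.* The claim is trivial if $\dim E=1$. Otherwise put $D=D(b,p)$ and choose $j$ to maximize $|u_j^Tp|$. After changes of sign, $\alpha=b^Tp$ and $\zeta=u_j^Tp$ are non-negative. Also $D\le n\zeta^2$.

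*Case 1: $\zeta\ge2\alpha$.* Take $b'=u_j$. Then $D(b',p)=D+\alpha^2-\zeta^2\le D-\frac34\zeta^2$.

*Case 2: $\epsilon\alpha\le\zeta<2\alpha$.* Choose $t\in\{1,\frac12,\dots,\epsilon\}$ with $t\alpha\le\zeta\le2t\alpha$, and take $b'$ parallel to $b+tu_j$. Since $D(b',p)$ is the squared distance from $p$ to the line spanned by $b'$,

$$
D(b',p)\le\|p-\alpha(b+tu_j)\|^2=D-\zeta^2+(\zeta-t\alpha)^2\le D-\tfrac34\zeta^2 .
$$

In both cases, $D(b',p)\le(1-3/(4n))D\le D/\theta$.

*Case 3: $\zeta<\epsilon\alpha$.* Take $b'=b$. Then $D\le n\epsilon^2$, so $D-D/\theta\le D/(2n)\le\epsilon^2/2$. □

**Theorem 2.2.** *Let $\gamma,\eta\ge0$ and $\epsilon\le L\le1/\epsilon$. Suppose that, for every symmetric $G$,*

$$
\min_{p\in E,\ \|p\|=1}\{\Phi(pp^T)+p^TGp\}\le\min_{X\in\Delta(E)}\{\Phi(X)+\langle G,X\rangle\}+\gamma, \tag{2.4}
$$

*and that, for every $X\in\Delta(E)$ with leading eigenvector $p$,*

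$$
\Phi(pp^T)\le\Phi(X)+L(1-\lambda_{\max}(X))+\eta. \tag{2.5}
$$

*Then Algorithm 1 solves $O(n^2\ln^2(1/\epsilon))$ convex subproblems, and for every $\omega\in[\epsilon,L]$,*

$$
\min_i\Phi(p_ip_i^T)\le\min_{\Delta(E)}\Phi+\omega+\epsilon+\eta+\big(2+3n\ln(L/\omega)\big)(\gamma+2\epsilon).
$$

*Proof.* Since $\ln\theta\ge1/(3n)$, we have $T=O(n\ln(1/\epsilon))$. Each $\mathcal B_i$ has $O(n\ln(1/\epsilon))$ elements, which gives the count.

Let $i<T$. Applying (2.4) with $G=w_i(I-b_ib_i^T)$ and using (2.3) gives a unit $p\in E$ such that

$$
\Phi(pp^T)+w_iD(b_i,p)\le V_i+\gamma .
$$

As $w_{i+1}=\theta w_i\le2/\epsilon$, Lemma 2.1 provides $b'\in\mathcal B_{i+1}$ with $w_{i+1}D(b',p)\le w_iD(b_i,p)+\epsilon$. Inserting $(b',pp^T)$ in (2.3) for the index $i+1$ yields

$$
V_{i+1}\le V_i+\gamma+2\epsilon. \tag{2.6}
$$

Now let $i$ be the last index with $w_i\le\omega$, and let $j$ be the first index with $w_j\ge L$. Both exist, and $0\le j-i\le2+3n\ln(L/\omega)$. The penalty term at stage $i$ is at most $w_i$, so

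$$
V_i\le\min_{\Delta(E)}\Phi+\omega+\epsilon .
$$

At stage $j$, the inequality $b_j^TX_jb_j\le\lambda_{\max}(X_j)$, together with (2.3) and (2.5), gives

$$
\Phi(p_jp_j^T)\le V_j+\eta .
$$

Summing (2.6) from $i$ to $j-1$ completes the proof. □

### 2.3 The curvature test

Feasibility of a trial point is restored by the constrained Levenberg–Marquardt iteration of Kanzow *et al.* (2004). While $\|c(x)\|>\mu$, the point $x$ is replaced by $x+d$, where $d$ solves

$$
\underset{d}{\text{minimize}}\ \|c(x)+J(x)d\|^2+\|c(x)\|^2\|d\|^2\quad\text{subject to}\quad x+d\ge0. \tag{2.7}
$$

Restoration *fails* if a step does not at least halve $\|c\|$.

**Algorithm 2** (Curvature test at $(x,y)$)

1. For $\epsilon=\frac12,\frac14,\dots$, as long as $\epsilon\ge\mu$:
   - Form $\widehat K$ and $\Phi$ as in Section 2.1. If $\widehat K=\{0\}$, go to the next $\epsilon$.
   - Run Algorithm 1 with $E=\widehat K$. For each vector $p$ that it returns:
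     - Find $s\in S$ with $\psi(pp^T,s)\le\Phi(pp^T)+\epsilon$.
     - Apply restoration to $x+\epsilon^2p+\frac12\epsilon^4s$.
     - If this produces $\hat x$ with $M(\hat x,\pi(\hat x))\le M(x,y)-\mu$, return $(\hat x,\pi(\hat x))$.
2. Report failure.

Every trial point is non-negative. Indeed, $p_i=0$ and $s_i\ge0$ on $\widehat{\mathcal A}$, and the other components satisfy $x_i>\epsilon\ge\epsilon^2+\frac12\epsilon^3$.

### 2.4 The main algorithm

The inner method stops when

$$
\|\min(x,\nabla_xM)\|\le\mu,\qquad\|\nabla_yM\|\le\mu^2,\qquad\xi\le\mu. \tag{2.8}
$$

Here $\xi$ is the estimate, computed by Gill *et al.* (2017, Algorithm 1), of the magnitude of the most negative eigenvalue of $H+J^TJ/\mu$ on the estimated free variables. These are their conditions for an M-iterate, with tolerance $\mu$.

**Algorithm 3** (Second-order primal–dual SQP)

1. Choose $x\ge0$, $y$, $y_{\max}>0$, and a sequence $\mu_k\in(0,\frac12]$ tending to zero.
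2. For $k=1,2,\dots$:
   - (a) Set $\mu=\mu_k$ and choose $y^E$ with $\|y^E\|\le y_{\max}$.
   - (b) Apply the inner method from $(x,y)$ until (2.8) holds.
   - (c) Run Algorithm 2. If it returns a pair, replace $(x,y)$ by that pair and go to (b).
   - (d) Set $(x_k,y_k,\xi_k)=(x,y,\xi)$.

*Discussion.* One curvature test solves $O(n^2\ln^3(1/\mu))$ semidefinite programs of size polynomial in $n$ and $m$. Each is needed only to an accuracy $\epsilon\ge\mu$, which interior methods attain in polynomial time (Nesterov & Nemirovskii, 1994). The test also performs $O(n\ln^2(1/\mu))$ restorations. Because of the halving rule, each restoration solves only logarithmically many strictly convex quadratic programs.

## 3. Global convergence

The analysis uses the following assumptions. The first is in force throughout, and the other two are needed from Theorem 3.7 onwards.

**Assumption 3.1.** The second derivatives of $f$ and $c$ are locally Lipschitz continuous.

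**Assumption 3.2.** The inner method keeps $x\ge0$, does not increase $M$, and reaches (2.8) in finitely many steps.

**Assumption 3.3.** The primal points returned by the inner method lie in a compact set.

The intended inner method consists of the F-iterations of Gill *et al.* (2017), with both of their penalty parameters equal to $\mu$. These iterations decrease $M$. Under their Assumptions 3.1–3.3, the proof of their Theorem 3.6(1) shows that (2.8) is reached. No other property of the inner method is used below.

We first study the curvature test near a KKT point $\bar x$ at which the error bound holds. Let $\Gamma\ge2$ be an upper bound on the following quantities:

- the numbers $n$, $m$, $y_{\max}$, $\kappa$, $1/\rho$, and $1/\bar x_i$ for $i\notin\mathcal A$;
- the norms of the inverses of the nonsingular square submatrices of $J(\bar x)$;
- the norms of the first and second derivatives of $f$ and each $c_i$, and the Lipschitz constants of their second derivatives, on the unit ball about $\bar x$.

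We write $O_\Gamma(t)$ for a quantity of norm at most $\Gamma^Ct$, where $C$ is an absolute constant. A number is *small* if it is at most $\Gamma^{-C}$ for a sufficiently large absolute constant $C$. Basic multipliers, basic solutions of the linear program in (1.1), and $L$ are all $O_\Gamma(1)$.

**Lemma 3.4.** *Let $K\ne\{0\}$, let $\epsilon$ be small, and let $x\ge0$ satisfy $\|x-\bar x\|\le\epsilon^5$. Then $\widehat{\mathcal A}=\mathcal A$, and there is a linear isometry $U$ of $\widehat K$ onto $K$ such that*

$$
Up-p=O_\Gamma(\epsilon^5),\qquad \Phi(X)-\bar\Phi(UXU^T)=O_\Gamma(\epsilon^3)
$$

*for every unit $p\in\widehat K$ and every $X\in\Delta(\widehat K)$.*

*Proof.* We have $x_i\le\epsilon^5$ on $\mathcal A$ and $x_i\ge1/\Gamma-\epsilon^5>\epsilon$ elsewhere, so $\widehat{\mathcal A}=\mathcal A$.

The columns of $J(\bar x)$ outside $\mathcal A$ form a matrix whose nonzero singular values are at least $1/\Gamma$. This follows by comparison with a nonsingular submatrix of maximal order. The matrix $\widehat J$ differs from it by $O_\Gamma(\epsilon^5)$. Hence $\dim\widehat K=\dim K$, and $J(x)p=O_\Gamma(\epsilon^5)$ for every unit $p\in\widehat K$. For such $p$,

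$$
\operatorname{dist}(p,K)\le\Gamma\|J(\bar x)p\|=O_\Gamma(\epsilon^5).
$$

The orthogonal projection from $\widehat K$ to $K$ thus has singular values $1-O_\Gamma(\epsilon^5)$. Its polar factor is the required $U$.

Let $\bar\psi$ be the function in (2.2) with derivatives evaluated at $\bar x$, and let $X'\in\Delta(K)$. We claim that

$$
\min_{s\in S}\bar\psi(X',s)=\bar\Phi(X').
$$

A basic optimal solution of (1.1) belongs to $S$, which gives one inequality. For the other, let $y\in\mathcal Y_0$ be dual optimal. Then $\|y\|\le1/\epsilon$, and for $s\in S$,

$$
\bar\psi(X',s)\ge\langle H(\bar x,y),X'\rangle+(g(\bar x)-J(\bar x)^Ty)^Ts\ge\bar\Phi(X').
$$

Finally, the derivatives at $x$ and $\bar x$ differ by $O_\Gamma(\epsilon^5)$, as do $X$ and $UXU^T$. Since $\|s\|\le1/\epsilon$ on $S$, we obtain $\psi(X,s)-\bar\psi(UXU^T,s)=O_\Gamma(\epsilon^3)$ uniformly on $S$. □

The next estimate is the standard one for (2.7). We include the proof to record the dependence on $\Gamma$.

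**Lemma 3.5.** *If $x\ge0$ and $\|x-\bar x\|$ is small, then restoration from $x$ succeeds, and its output satisfies $\hat x-x=O_\Gamma(\|c(x)\|)$.*

*Proof.* Consider a step from a point $x'\ge0$ within $1/(2\Gamma)$ of $\bar x$, with $c=c(x')\ne0$ of small norm. Let $x'+\tilde d$ be a nearest feasible point. The error bound and Taylor's theorem give

$$
\tilde d=O_\Gamma(\|c\|),\qquad c+J(x')\tilde d=O_\Gamma(\|c\|^2).
$$

Comparing objective values in (2.7) shows that its solution $d$ satisfies the same two estimates. Hence $c(x'+d)=O_\Gamma(\|c\|^2)$.

Initially $c(x)=O_\Gamma(\|x-\bar x\|)$. By induction, every step at least halves the violation, the total length of the steps is $O_\Gamma(\|c(x)\|)$, and the points remain within $1/(2\Gamma)$ of $\bar x$. □

**Theorem 3.6.** *There is an absolute constant $C_0$ with the following property. Let $\bar x$ be a KKT point at which the error bound holds, and suppose that*

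$$
\lambda(\bar x)\le-\beta(\bar x)-\delta\quad\text{for some }\delta\in(0,1].
$$

*If $x\ge0$, $\|y^E\|\le y_{\max}$ and $\max(\mu,\|x-\bar x\|)\le(\delta/\Gamma)^{C_0}$, then Algorithm 2 succeeds at $(x,y)$ for every $y$. It does so after solving $O(n^2\ln^3(\Gamma/\delta))$ semidefinite programs.*

*Proof.* Let $C_1$ be a sufficiently large absolute constant. Choose a power of two $\epsilon$ with

$$
\tfrac12(\delta/\Gamma)^{C_1}\le\epsilon\le(\delta/\Gamma)^{C_1},
$$

and put $C_0=5C_1+5$. Then $\mu\le\epsilon^5$ and $\|x-\bar x\|\le\epsilon^5$. It suffices to show that the test succeeds if it reaches this value of $\epsilon$. The count then follows from Theorem 2.2.

The hypothesis implies $K\ne\{0\}$. Since $\lambda(\bar x)\ge-L/2$, it also implies $L\ge2\delta$, so $\epsilon\le L\le1/\epsilon$. By Lemmas 1.4 and 3.4, the model $\Phi$ satisfies (2.4) with $\gamma+O_\Gamma(\epsilon^3)$ in place of $\gamma$, and (2.5) with $\eta=O_\Gamma(\epsilon^3)$. Its minimum is $\lambda(\bar x)+O_\Gamma(\epsilon^3)$.

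Apply Theorem 2.2 with $\omega=\max(\gamma,\epsilon)$. One of the pairs $(p,s)$ in Algorithm 2 satisfies

$$
\psi(pp^T,s)\le\lambda(\bar x)+\beta(\bar x)+O_\Gamma\big(\epsilon\ln(1/\epsilon)\big)\le-\delta/2. \tag{3.1}
$$

Let $x^+=x+\epsilon^2p+\frac12\epsilon^4s$. Both $g(\bar x)^T$ and $J(\bar x)$ vanish on $K$, so Lemma 3.4 shows that $g(x)^Tp$ and $J(x)p$ are $O_\Gamma(\epsilon^5)$. The same is true of $c(x)$. As $\|\epsilon^4s\|\le\epsilon^3$, Taylor's theorem gives

$$
\begin{aligned}
f(x^+)&=f(x)+\tfrac12\epsilon^4\big(p^T\nabla^2f(x)p+g(x)^Ts\big)+O_\Gamma(\epsilon^5),\\
c(x^+)&=\tfrac12\epsilon^4\big(J(x)s+Q_x(pp^T)\big)+O_\Gamma(\epsilon^5).
\end{aligned}
$$

Since $\|x^+-\bar x\|\le2\epsilon^2$, Lemma 3.5 applies. Restoration produces $\hat x$ with $\|c(\hat x)\|\le\mu$ and

$$
f(\hat x)\le f(x^+)+C\|c(x^+)\|,\qquad C=O_\Gamma(1).
$$

Using $C\le1/\epsilon$ in the leading term of $c(x^+)$, and then (3.1), we obtain

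$$
f(\hat x)\le f(x)+\tfrac12\epsilon^4\psi(pp^T,s)+O_\Gamma(\epsilon^5)\le f(x)-\tfrac14\delta\epsilon^4+O_\Gamma(\epsilon^5).
$$

The definition of $M$ gives

$$
M(x,y)\ge f(x)-\tfrac12\mu y_{\max}^2,\qquad M(\hat x,\pi(\hat x))\le f(\hat x)+\mu(y_{\max}+\tfrac12). \tag{3.2}
$$

Because $\mu\le\epsilon^5$, it follows that

$$
M(\hat x,\pi(\hat x))-M(x,y)+\mu\le-\tfrac14\delta\epsilon^4+O_\Gamma(\epsilon^5)<0 .
$$

The trial point is therefore accepted. □

**Theorem 3.7.** *Let Assumptions 3.1–3.3 hold. Then outer iteration $k$ of Algorithm 3 ends after $O(\mu_k^{-2})$ curvature tests. Let $x_*$ be the limit of a subsequence $\{x_k\}_{k\in\mathcal S}$.*

1. *The point $x_*$ is a KKT point for the minimization of $\frac12\|c(x)\|^2$ subject to $x\ge0$.*
2. *If $x_*$ is feasible, then $r(x_k,y_k)$, $\xi_k$ and $\mu_k$ tend to zero on $\mathcal S$.*
3. *If $x_*$ is feasible and the error bound holds there, then $\{y_k\}_{k\in\mathcal S}$ is bounded and $x_*$ is a KKT point. Moreover, some multiplier $y_*$ at $x_*$ satisfies*

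$$
p^TH(x_*,y_*)p\ge-\beta(x_*)\|p\|^2\quad\text{for all }p\in K,
$$

*where $K$ is evaluated at $x_*$ and $\beta$ is given by (1.2).*

*Proof.* In this proof, constants may depend on the problem and on the compact set of Assumption 3.3, but not on $k$. By (2.1) and (2.8), every output of the inner method satisfies $\|y-\pi(x)\|\le\mu$. Its merit value is therefore $O(1/\mu)$, and is bounded below by (3.2). Each successful test reduces $M$ by at least $\mu$, which gives the bound on the number of tests.

Write $c_k=c(x_k)$, $J_k=J(x_k)$ and $z_k=\nabla_xM(x_k,y_k)$. Then

$$
z_k=J_k^Tc_k/\mu_k+O(1),\qquad z_k=g(x_k)-J_k^Ty_k+O(\mu_k). \tag{3.3}
$$

Since $x_k\ge0$ and $\mu_k\le1$, condition (2.8) gives $\|\min(x_k,\mu_kz_k)\|\le\mu_k$. Taking limits yields $\min(x_*,J(x_*)^Tc(x_*))=0$, which is part (1). Part (2) follows from (2.8) and the second relation in (3.3).

For part (3), let $x_k+d_k$ be a feasible point nearest to $x_k$. For large $k\in\mathcal S$, the error bound gives $d_k=O(\|c_k\|)$ and $J_kd_k=-c_k+O(\|c_k\|^2)$. By (3.3),

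$$
z_k^Td_k\le-\frac{\|c_k\|^2}{2\mu_k}+O(\|c_k\|).
$$

To obtain a lower bound, put $v=\min(x_k,z_k)$, so that $\|v\|\le\mu_k$. For each $i$, either $[z_k]_i=v_i$, or else $[z_k]_i>[x_k]_i=v_i\ge0$ and $[d_k]_i\ge-v_i$. Hence

$$
z_k^Td_k\ge-\mu_k(\|d_k\|+\|z_k\|)\ge-O(\mu_k+\|c_k\|).
$$

The two estimates show that $t_k=\|c_k\|/\mu_k$ satisfies $t_k^2=O(1+t_k)$. Thus $t_k$, $\pi(x_k)$ and $y_k$ are bounded on $\mathcal S$. Part (2) then shows that $x_*$ is a KKT point.

Suppose that $\lambda(x_*)<-\beta(x_*)$. By Theorem 3.6, the curvature test succeeds at $(x_k,y_k)$ for all large $k\in\mathcal S$. This is impossible, because $(x_k,y_k)$ is recorded only after the test has failed there. Hence $\lambda(x_*)\ge-\beta(x_*)$. Lemma 1.4(1) provides $y_*$ if $K\neq\{0\}$, and otherwise any multiplier will do. □

**Corollary 3.8.** *Under Assumptions 3.1–3.3, let $x_*$ be a feasible limit point of $\{x_k\}$ at which the error bound holds. If any second-order constraint qualification holds at $x_*$, then $x_*$ is a second-order KKT point.*

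*Proof.* The defect is zero, so $\beta(x_*)=0$. □

*Discussion.* Part (2) shows that, along a subsequence with a feasible limit, the stopping test (2.30) of Gill *et al.* (2017) is eventually passed without a constraint qualification. Boundedness of augmented Lagrangian multipliers under an error bound is known from Andreani, Haeser, Prado & Secchin (preprint). The new assertion in part (3) is the curvature bound. The multiplier $y_*$ need not be a limit of $\{y_k\}$.

The dependence on $\gamma$ is unavoidable. If $0\le\gamma'<\gamma$, some objective $h$ has a strict local minimizer at the point in question with $\lambda_h<-\gamma'$. This follows from Definition 1.3 by adding a small multiple of the squared distance to the point. A method that is allowed to stop at strict local minimizers therefore cannot guarantee more than $\lambda\ge-\gamma$.

The next example has zero defect and an arbitrarily large increase in rank.

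**Example 3.9.** Write $x=(1+a,\ e+b,\ u,\ v)$ with $a\in\mathbb R$ and $b,u,v\in\mathbb R^N$. Let

$$
f(x)=e^T(u+v)+a^4-b_1^2,\qquad c(x)=u-v-ab,
$$

and let $\bar x$ correspond to $(a,b,u,v)=0$. The MFCQ holds, $\mathcal Y=[-1,1]^N$, and $K$ is the $(a,b)$-space. The rank of the active gradients increases by $N$ nearby. The diagonal entry of $H(\bar x,y)$ for $b_1$ is $-2$ for every $y$, so $\bar x$ is not a second-order KKT point.

Consider the feasible points with $a=t$ and $b=u=v=0$, together with $y=0$. For small $t>0$ we have $r=4t^3$. On the free variables,

$$
H+J^TJ/\mu=\operatorname{diag}\big(12t^2,\ t^2/\mu-2,\ t^2/\mu,\dots,t^2/\mu\big),
$$

which is positive semidefinite when $\mu\le t^2/2$. These points converge to $\bar x$ as $t\to0$, and they eventually pass the stopping test of Gill *et al.* (2017) for every tolerance.

Nevertheless, $\gamma=0$. For $h$ as in Definition 1.3,

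$$
\bar\Phi_h(X)=\langle\nabla^2h(\bar x),X\rangle+2\sum_j|X_{ab_j}| .
$$

One step of Cholesky elimination writes $X\in\Delta(K)$ as a sum of rank-one positive semidefinite matrices, at most one of which has a nonzero row for $a$. The displayed expression is additive over this sum. Lemma 1.4(3) gives $\bar\Phi_h(X)\ge0$, so $\lambda_h(\bar x)\ge0$. By Corollary 3.8, $\bar x$ cannot be a limit point of Algorithm 3 under Assumptions 3.1–3.3.

## 4. A lower bound for rounding

We now show that the factor $n\ln(L/\gamma)$ in Theorem 2.2 is nearly optimal when $\Phi$ is available only through convex optimization.

For a nonempty compact convex set $\mathcal H$ of symmetric $n\times n$ matrices, let

$$
\Phi_{\mathcal H}(X)=\max_{H\in\mathcal H}\langle H,X\rangle,\qquad X\in\Delta(\mathbb R^n).
$$

The set $\mathcal H$ plays the role of the Hessians of the Lagrangian. An *oracle* for $\mathcal H$ answers two kinds of query. Given $X$, it returns a maximizing $H$. Given $G$, it returns a saddle point $(X,H)$ of $\langle H+G,X\rangle$, which solves a subproblem of the kind used in Algorithm 1.

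**Theorem 4.1.** *Let $n\ge2$, $q\ge1$ and $\ell\ge2$, and put*

$$
\zeta=n^2\ln(1+4\ell^2)+2,\qquad\gamma_0=\ln(18q\zeta),\qquad D=\tfrac12(n-1)\ln(1+\ell/n)-\ln(4q).
$$

*Consider a deterministic procedure whose oracle queries and output unit vectors number at most $q$ in total. There are a set $\mathcal H$ and an oracle for it such that:*

1. *$\Phi_{\mathcal H}$ satisfies (2.4) and (2.5) with $\gamma=\gamma_0$, $L=2(\ell^2+\gamma_0)$ and $\eta=0$;*
2. *every output $\hat p$ satisfies $\Phi_{\mathcal H}(\hat p\hat p^T)\ge\min\Phi_{\mathcal H}+D$.*

The proof hides good directions at random. Their logarithmic weights are suggested by the Gumbel-max construction (see Maddison *et al.*, 2014).

*Proof.* Let $p$ be uniformly distributed on the unit sphere. For symmetric $H$ define

$$
H^\ell(p)=\max_{\|u\|=1}\{u^THu-\ell\|u-p\|\},\qquad Z(H)=\mathbb E\exp(H^\ell(p)).
$$

The function $Z$ is convex. It satisfies $Z(H+tI)=\exp(t)Z(H)$ and $Z(H)\le\exp(\|H-H'\|)Z(H')$.

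Draw independent uniform unit vectors $v_1,v_2,\dots$, and put

$$
\varphi(u)=\min_{i\ge1}\{\ln i+\ell\|u-v_i\|\}.
$$

On the unit sphere, $\varphi$ is $\ell$-Lipschitz and $0\le\varphi\le2\ell$. Define

$$
\begin{aligned}
\mathcal H_0&=\{H:\|H\|\le\ell^2+\gamma_0,\ Z(H)\le1/(4q)\},\\
\mathcal H&=\{H\in\mathcal H_0:u^THu\le\varphi(u)\text{ for all unit }u\}.
\end{aligned}
$$

Both sets are compact and convex, and both contain $-\ln(4q)I$. The additional condition in $\mathcal H$ is equivalent to $H^\ell(v_i)\le\ln i$ for all $i$.

*Step 1: the procedure does not distinguish the two sets.* Run the procedure with a fixed oracle for $\mathcal H_0$. Record each matrix $H$ returned by the oracle. For each output $\hat p$, record also

$$
\widehat H=DI-\tfrac12\ell(I-\hat p\hat p^T).
$$

We check that $\widehat H\in\mathcal H_0$. The norm bound follows from $-\ln(4q)\le D\le\ell/2$. The quadratic form of $\widehat H$ is $\ell$-Lipschitz on the sphere, so $\widehat H^\ell(p)=p^T\widehat Hp$. Write $p=w/\|w\|$ with $w$ standard Gaussian. The norm of $w$ is independent of $p$ and has mean square $n$, so Jensen's inequality gives

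$$
\mathbb E\exp\Big(-\frac\ell2\big(1-(\hat p^Tp)^2\big)\Big)\le\mathbb E\exp\Big(-\frac\ell{2n}\big(\|w\|^2-(\hat p^Tw)^2\big)\Big)=(1+\ell/n)^{-(n-1)/2}.
$$

Hence $Z(\widehat H)\le1/(4q)$.

The recorded matrices do not depend on the $v_i$. For each of them,

$$
\mathbb P(H\notin\mathcal H)\le\sum_{i\ge1}\mathbb P\big(\exp(H^\ell(p))>i\big)\le Z(H)\le1/(4q).
$$

With probability at least $\frac34$, they all belong to $\mathcal H$. On this event the recorded answers are valid for $\mathcal H$, because a maximizer over $\mathcal H_0$ that lies in $\mathcal H$ is a maximizer over $\mathcal H$. Choose an oracle for $\mathcal H$ that gives these answers. The outputs are then unchanged, and

$$
\Phi_{\mathcal H}(\hat p\hat p^T)\ge\hat p^T\widehat H\hat p=D,\qquad\min\Phi_{\mathcal H}\le\varphi(v_1)=0 .
$$

This gives part (2).

*Step 2: a uniform bound on $Z$.* Take a $\frac12$-net of $\{H:\|H\|\le\ell^2\}$ with at most $(1+4\ell^2)^{n^2}$ elements. For an element $H'$, put $W=\exp(H'^\ell(p)-1)$. Independence gives

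$$
\mathbb P\big(H'^\ell(v_i)\le1+\ln i\ \text{ for all }i\big)\le\exp\Big(-\sum_{i\ge1}\mathbb P(W>i)\Big)\le\exp(1-\mathbb EW).
$$

By a union bound, with probability at least $1-\exp(-1)$ this event occurs for no net element with $\mathbb EW>\zeta$. Passing to a nearest net element then shows that

$$
\|H\|\le\ell^2\ \text{ and }\ u^THu\le\varphi(u)+\tfrac12\ \text{ for all unit }u\quad\Longrightarrow\quad Z(H)\le\exp(\tfrac32)\,\zeta. \tag{4.1}
$$

Since $\frac14+\exp(-1)<1$, we may fix the $v_i$ so that both (4.1) and the conclusion of Step 1 hold.

*Step 3: the gap.* Given $G$, let $\nu$ be the left-hand side of (2.4) and put $B=\nu I-G$. Then $u^TBu\le\Phi_{\mathcal H}(uu^T)\le\varphi(u)$ for every unit $u$. Form $H\succeq B$ by raising every eigenvalue of $B$ below $-\ell^2$ to $-\ell^2$. As $\varphi\le2\ell\le\ell^2$, we have $\|H\|\le\ell^2$.

Let $v$ be a unit vector, and let $t$ be the norm of its component in the eigenspaces that were raised. If $t=1$, then $v^THv<0$. Otherwise let $u$ be its remaining component, normalized. Then $\|u-v\|\le\sqrt2\,t$, and

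$$
v^THv=(1-t^2)u^TBu-\ell^2t^2\le\varphi(u)-\ell^2t^2\le\varphi(v)+\sqrt2\,\ell t-\ell^2t^2\le\varphi(v)+\tfrac12 .
$$

Thus (4.1) applies. Since $4\exp(\frac32)<18$ and $\gamma_0\ge\frac12$, it follows that $H-\gamma_0I\in\mathcal H$. For every $X\in\Delta(\mathbb R^n)$,

$$
\Phi_{\mathcal H}(X)+\langle G,X\rangle\ge\langle B+G,X\rangle-\gamma_0=\nu-\gamma_0 .
$$

This is (2.4). Condition (2.5) follows from the norm bound on $\mathcal H$, as in Lemma 1.4(2). □

*Discussion.* Take $\ell\ge n^2$, and let $q$ be bounded by a fixed polynomial in $n\ln\ell$. Then $\gamma_0=O(\ln(n\ln\ell))$, and $D$ is of order $n\ln\ell$ once this quantity is large. Theorem 2.2 gives a loss of $O(\gamma_0\,n\ln\ell)$. The two bounds differ by a factor $O(\ln(n\ln\ell))$.

The lower bound concerns the oracle model only. It does not exclude a better factor for a method that exploits the explicit polyhedral description of $\mathcal Y$.

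## 5. Conclusions

Under an error bound and Assumptions 3.1–3.3, convergence to second-order KKT points requires no more of the constraints than the optimality condition itself does. A curvature test made of polynomially many convex subproblems achieves this, with no restriction on the rank of the active constraint gradients or on the dimension of the multiplier set. When no second-order constraint qualification holds, the violation at a feasible limit point with an error bound is within a factor $3(1+n\ln(L/\gamma))$ of the worst violation that a local minimizer can exhibit there.

The results concern curvature on the null space of the active gradients, not on the whole critical cone. The local rate of convergence and the practical cost of the test have not been studied. The test is invoked only when the inner method has stopped, so it can be attached to any descent method that satisfies Assumption 3.2.

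## References

Andreani, R., Haeser, G., Prado, R. W., Schuverdt, M. L. & Secchin, L. D. (2024) Global convergence of a second-order augmented Lagrangian method under an error bound condition. Preprint, *Optimization Online* (revised 2025).

Andreani, R., Haeser, G., Prado, R. W. & Secchin, L. D. (preprint) Primal-dual global convergence of an augmented Lagrangian method under the error bound condition. *Optimization Online*.

Andreani, R., Haeser, G., Ramos, A. & Silva, P. J. S. (2017) A second-order sequential optimality condition associated to the convergence of optimization algorithms. *IMA J. Numer. Anal.*, **37**, 1902–1929.

Andreani, R., Haeser, G., Schuverdt, M. L. & Silva, P. J. S. (2012) Two new weak constraint qualifications and applications. *SIAM J. Optim.*, **22**, 1109–1135.

Andreani, R., Martínez, J. M. & Schuverdt, M. L. (2007) On second-order optimality conditions for nonlinear programming. *Optimization*, **56**, 529–542.

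Anitescu, M. (2000) Degenerate nonlinear programming with a quadratic growth condition. *SIAM J. Optim.*, **10**, 1116–1135.

Argue, C. J., Kılınç-Karzan, F. & Wang, A. L. (2023) Necessary and sufficient conditions for rank-one-generated cones. *Math. Oper. Res.*, **48**, 100–126.

Arutyunov, A. V. (1991) Perturbations of extremal problems with constraints and necessary optimality conditions. *J. Soviet Math.*, **54**, 1342–1400.

Baccari, A. & Trad, A. (2004) On the classical necessary second-order optimality conditions in the presence of equality and inequality constraints. *SIAM J. Optim.*, **15**, 394–408.

Bansal, N. (2010) Constructive algorithms for discrepancy minimization. *Proc. 51st IEEE Symposium on Foundations of Computer Science*, pp. 3–10.

Behling, R., Haeser, G., Ramos, A. & Viana, D. S. (2018) On a conjecture in second-order optimality conditions. *J. Optim. Theory Appl.*, **176**, 625–633. Extended version: arXiv:1706.07833.

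Bonnans, J. F. & Shapiro, A. (2000) *Perturbation Analysis of Optimization Problems*. New York: Springer.

*Directional rank conditions and multiplier-independent second-order optimality in nonlinear programming* (2026). Preprint, arXiv:2612.11373.

Gill, P. E., Kungurtsev, V. & Robinson, D. P. (2017) A stabilized SQP method: global convergence. *IMA J. Numer. Anal.*, **37**, 407–443.

Kanzow, C., Yamashita, N. & Fukushima, M. (2004) Levenberg–Marquardt methods with strong local convergence properties for solving nonlinear equations with convex constraints. *J. Comput. Appl. Math.*, **172**, 375–397.

Maddison, C. J., Tarlow, D. & Minka, T. (2014) A\* sampling. *Advances in Neural Information Processing Systems*, **27**.

Mascarenhas, W. F. (2019) A simple canonical form for nonlinear programming problems and its use. *J. Optim. Theory Appl.*, **181**, 456–469.

Nesterov, Y. & Nemirovskii, A. (1994) *Interior-Point Polynomial Algorithms in Convex Programming*. Philadelphia, PA: SIAM.

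Raghavendra, P. & Steurer, D. (2009) How to round any CSP. *Proc. 50th IEEE Symposium on Foundations of Computer Science*, pp. 586–594.

Sturm, J. F. & Zhang, S. (2003) On cones of nonnegative quadratic functions. *Math. Oper. Res.*, **28**, 246–267.
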